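\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{definition}{\indent Definition}
\newtheorem{example}{\indent Example}
\newtheorem{remark}{\indent Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fo}{\mathfrak{o}}

\begin{document}

\title{Generic Real Quadratic Hamiltonians on $D$-Dimensional Grids Are Identifiable from $D+1$ Suitably Placed Probes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many sites of a lattice must be accessible in order to determine all its couplings and on-site energies. For number-conserving quadratic Hamiltonians, one end of a chain is enough, but the known criterion in higher dimensions asks for an entire side or face. We prove that a number of probes independent of the lattice size suffices. Consider a known rectangular grid of dimension $D\geq2$ with independent real nearest-neighbor couplings and on-site energies. Place $D+1$ probes on consecutive sites of a lattice line, at distance at least three from the boundary. Then, for almost all parameter values, the exact probe data determine the Hamiltonian globally, up to sign changes of the hidden modes and lattice symmetries fixing the probes. Thus three probes serve for a square lattice and four for a cubic lattice, however large. The count is optimal to within one: if every side has at least $D$ sites, any $D-1$ probes leave a continuum of solutions. The proof extends the Similarity Transformation Approach (STA). We continue a hypothetical second solution of the STA equations to a non-minimal system, and show there that it must fix one more site.
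\end{abstract}

\begin{IEEEkeywords}
Hamiltonian identifiability; similarity transformation approach; quantum probes; lattice systems; zero forcing.
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{A}{large} quantum device usually has many more parameters than points of access. Before attempting to calibrate it through a few probes, one should know whether the probe data determine the Hamiltonian at all, and how many probes this takes.

For chains the answer is well understood. Couplings can be recovered from one end \cite{bmn,franco}. Building on the realization method of \cite{zhang} and the identifiability test of \cite{sone}, Wang \emph{et al.} \cite{wang} used the Similarity Transformation Approach (STA) to decide the identifiability of exchange chains of any length. In particular, they showed that one probe determines the magnitudes of all entries of the tridiagonal matrix that describes a chain in a transverse field. Their proof strips the sites off one at a time, starting at the probe.

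Burgarth and Maruyama \cite{bm} asked how small the accessible region can be for a general graph. They showed that it suffices for the probes to be an \emph{infecting}, or zero forcing, set. This means that the whole graph is reached by repeatedly adding a site that is the only unreached neighbor of a reached site. The same condition appears for passive linear quantum networks \cite{guta}, classical undirected networks \cite{waarde} and wave equations on graphs \cite{moradifam}. On square and cubic lattices it is met by a full side or face, and on the $L\times L$ grid no set of fewer than $L$ sites infects \cite{aim}. The inverse spectral theorem of \cite{blasten}, which also recovers the graph, is likewise applied to lattices with whole sides observed.

Other results use different resources. The protocol of \cite{liu} reads out one qubit but controls every site, and the single-probe lattice theorem of \cite{chen} assumes translation invariance. Generic identifiability of networks with an independent transfer function on each edge was characterized in \cite{hendrickx} when every node is excited. With partial excitation, local identifiability of such networks does not imply global identifiability \cite{hansson}. To our knowledge, it has remained open whether a bounded number of probes can identify an inhomogeneous square or cubic lattice in the setting of \cite{bm}.

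We show that it can, in the almost-everywhere sense of identifiability used in \cite{wang}. Throughout, the graph is known, the parameters are real and independent, and the data are exact. Our contributions are the following.

\begin{itemize}
\item A rectangular grid of dimension $D\geq2$ is identifiable, up to signs and symmetries, from $D+1$ consecutive collinear probes at distance at least three from the boundary (Theorem \ref{main}).
\item If every side has at least $D$ sites, then $D$ is exactly the least number of probes that can reduce the ambiguity to a finite set (Theorem \ref{lower}). For large grids, the least number giving global identifiability is therefore $D$ or $D+1$.
\item For general graphs we develop a continuation method for the STA equations. Under rank and connectivity hypotheses, it gives a criterion for treating a distant hidden site as an additional probe (Theorems \ref{cont} and \ref{transfer}).
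\end{itemize}

With so few probes, stripping cannot start. Instead we move the unknown matrix to one in which a corner of the grid is decoupled. Any competing solution of the STA equations can be carried along this motion, because the linearized equations lose rank only in codimension two. The decoupled system is non-minimal, and its competitor must then have a decoupled site too. Comparing the two shows that the similarity transformation fixes that site. We repeat this until the whole boundary is fixed.

Several ingredients have precedents. Comparing tangent spaces at a generic data point, discarding singular sets of codimension two, and deleting one vertex at a time are ideas from global rigidity theory \cite{connelly,ght,tanigawa}. The link between disjoint paths and the behavior of a transfer matrix at infinity is due to van der Woude \cite{woude}. We prove the statements of this kind that we need.

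Sec. \ref{prelim} formulates the problem, and Sec. \ref{method} develops the continuation method. Sec. \ref{few} and Sec. \ref{grid} treat grids with at most $D$ probes and with $D+1$ probes. Sec. \ref{concl} concludes. The lemmas are proved in the appendices.

Notation: For a set $U$ of vertices of a graph, $\partial U$ is the set of its neighbors outside $U$, and $\partial v=\partial\{v\}$. The spaces $\R^U$ and $\C^U$ consist of the vectors supported on $U$. The matrix $I_U$ has as columns the unit vectors $e_u$, $u\in U$. For $x\in\mathbb{Z}^D$, $|x|$ is the $\ell^1$ norm. \emph{Generic} means outside a proper algebraic subset, hence outside a set of measure zero. We use standard facts about the dimension and stratification of semialgebraic sets \cite{bcr}.

\section{PRELIMINARIES AND PROBLEM FORMULATION}\label{prelim}

\subsection{Quadratic Hamiltonians and probe data}
Let $G=(V,E)$ be a finite simple graph with $N$ vertices. Let $\cS(G)$ be the space of real symmetric matrices $A$ with $A_{ij}=0$ whenever $i\neq j$ are not adjacent. Its dimension is $m=N+|E|$, and its complexification is $\cS_\C(G)$. We consider
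$$\hat H=\sum_{i,j\in V}A_{ij}\hat a_i^\dagger\hat a_j,\qquad A\in\cS(G).$$
The amplitudes of a single particle, and the mean amplitudes of bosonic modes, satisfy $\dot{\mathbf x}=-\mathrm{i}A\mathbf x$. Separating real and imaginary parts gives the system matrix $\left(\begin{smallmatrix}0&A\\-A&0\end{smallmatrix}\right)$, which is the one studied in \cite[Sec. V]{wang} when $G$ is a path. The same equation governs the single-excitation sector of a spin exchange network with local fields. For spins on a general graph, this reduction requires polarized hidden spins, as in \cite{bm}.

A \emph{network} $(G,P)$ is a graph with a nonempty set $P$ of \emph{probes}. The vertices in $H=V\setminus P$ are \emph{hidden}, and a \emph{hidden set} is a nonempty subset of $H$. The data are the time traces $(e^{-\mathrm{i}At})_{pq}$ for $p,q\in P$, or equivalently the transfer matrix
$$T_A(z)=I_P^T(z-A)^{-1}I_P.$$

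\subsection{Identifiability}
Let $\cO$ be the group of real orthogonal matrices $Q$ with $Qe_p=e_p$ for all $p\in P$. Its Lie algebra $\fo$ consists of the antisymmetric matrices supported on $H\times H$. A \emph{symmetry} is a signed permutation matrix in $\cO$ whose permutation is an automorphism of $G$. Conjugation by a symmetry preserves both $\cS(G)$ and the data, so this ambiguity is unavoidable.

\begin{definition}
The network $(G,P)$ is \emph{identifiable} if, for generic $A\in\cS(G)$, every $A'\in\cS(G)$ with $T_{A'}=T_A$ equals $Q^TAQ$ for a symmetry $Q$. It is \emph{locally identifiable} if, for generic $A$, there are only finitely many such $A'$.
\end{definition}

No genericity is required of $A'$. Suppose that no nontrivial automorphism fixes every probe. Then identifiability means that the data determine every on-site energy, the magnitude of every coupling, and the sign of the product of the couplings around every cycle.

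\begin{example}
Take a path of five sites, probed at the middle site $p$. Generically $1/T_A(z)=z-A_{pp}-\sum_{j=1}^4r_j/(z-\mu_j)$ with distinct $\mu_j$ and $r_j>0$. Each of the three ways to split the poles into two pairs is realized by two arms of length two. This network is locally identifiable but not identifiable.
\end{example}

\subsection{Zeros and minimality}
Let $S\subseteq V$. We call $z\in\C$ an \emph{$S$-zero} of $A$ if $(z-A)y\in\C^S$ for some nonzero $y\in\C^H$. Define
$$\kappa_G(S)=\min_{U\text{ hidden}}\big(|\partial U\setminus S|-|U\cap S|\big),$$
with $\kappa_G(S)=\infty$ if $H$ is empty. If $W$ is a hidden set and $S=\partial W$, then counting the neighbors of $U\cup W$ gives
\begin{equation}\label{kappa}
\kappa_{G-W}(S)=\min_{W\subsetneq U\subseteq H}|\partial U|-|\partial W|,
\end{equation}
where the neighbors on the right are taken in $G$.

\begin{lemma}\label{zeros}
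(a) For each fixed $z$, the matrices in $\cS_\C(G)$ that have $z$ as an $S$-zero form an algebraic set of codimension at least $\kappa_G(S)+1$. In particular, if $\kappa_G(S)\geq1$, a generic $A$ has no $S$-zero.

(b) If $U$ is a hidden set, the matrices in $\cS(G)$ having an eigenvector with support exactly $U$ form a semialgebraic set of dimension at most $m-|\partial U|$.

(c) If $|S|$ vertex-disjoint paths join $S$ to $P$, then $\kappa_G(S)\geq0$.
\end{lemma}

The proof is in Appendix \ref{appzeros}. Call an eigenvector \emph{dark} if it vanishes on $P$. The realization of $T_A$ is minimal exactly when $A$ has no dark vector. By (b), this holds generically if $G$ is connected.

Suppose that $A$ has no dark vector and $T_{A'}=T_A$. The vectors $A^je_p$, with $j\geq0$ and $p\in P$, span $\R^V$ and have the same Gram matrix as the vectors $A'^je_p$. Hence there is a unique $Q$ with
\begin{equation}\label{sta}
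A=QA'Q^T,\qquad Q\in\cO.
\end{equation}
These are the \emph{STA equations} of our problem. Conversely, (\ref{sta}) always implies $T_A=T_{A'}$.

\begin{remark}\label{onecolumn}
For connected $G$ it suffices to excite one probe $p$. By (b) applied to $(G,\{p\})$, a generic $A$ has simple spectrum and no eigenvector vanishing at $p$. Then $(T_A)_{pp}$ has $N$ poles, so the same holds for any $A'$ with the same entry. All residues of $T_A$ and $T_{A'}$ are symmetric of rank one, and each is determined by its $p$th column.
\end{remark}

\section{GLOBAL IDENTIFIABILITY VIA CONTINUATION OF THE STA EQUATIONS}\label{method}

\subsection{The linearized equations}
Define $\Phi(Q,A)=QAQ^T$ on $\cO\times\cS(G)$. Its differential sends $(K,\dot A)\in\fo\times\cS(G)$ to $Q([K,A]+\dot A)Q^T$.

\begin{definition}
A matrix $A\in\cS_\C(G)$ is \emph{regular} if $K=0$ is the only element of the complexification of $\fo$ with $[K,A]\in\cS_\C(G)$. The other matrices form an algebraic cone $Z$. The network is \emph{unramified} if $Z$ is empty or has codimension at least two.
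\end{definition}

Thus $\Phi$ is an immersion at $(Q,A)$ exactly when $A$ is regular. Enlarging $P$ can only shrink $Z$.

A regular matrix need not be minimal, and our method depends on this. Let $v$ be hidden, and write $A=A_0\oplus d$ if $v$ is decoupled and has energy $d$. For $K=K_0+ye_v^T-e_vy^T$, with $K_0$ and $y$ supported on $H\setminus\{v\}$, we have
\begin{equation}\label{block}
[K,A]=\begin{pmatrix}[K_0,A_0]&(d-A_0)y\\ y^T(d-A_0)&0\end{pmatrix}.
\end{equation}
This gives part (a) of the next lemma. By a \emph{domino} we mean two adjacent vertices of degree two whose other neighbors are distinct.

\begin{lemma}\label{extend}
(a) The matrix $A_0\oplus d$ is regular if and only if $A_0$ is regular for $(G-v,P)$ and $d$ is not a $\partial v$-zero of $A_0$. Hence $(G,P)$ has a regular matrix if $(G-v,P)$ has one and $\kappa_{G-v}(\partial v)\geq0$.

(b) Let the hidden set $W$ be a single vertex or a domino. If $(G-W,P)$ is unramified and $\kappa_{G-W}(\partial W)\geq1$, then $(G,P)$ is unramified.
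\end{lemma}

Part (b) is proved in Appendix \ref{appextend}.

\subsection{Persistent solutions}
We now allow two networks $(G,P)$ and $(G',P)$ with the same vertex set and the same number of edges. Objects belonging to $G'$ carry a prime. A \emph{solution} is a real triple $(A,A',Q)$ satisfying (\ref{sta}), with $A\in\cS(G)$ and $A'\in\cS(G')$.

\begin{definition}
A solution is \emph{persistent} if $A$ and $A'$ are regular and it belongs to an analytic family of solutions $(\tilde A,\sigma(\tilde A),Q(\tilde A))$ defined for all $\tilde A\in\cS(G)$ near $A$.
\end{definition}

For such a family, $\tau(\tilde Q,\tilde A)=(\tilde QQ(\tilde A),\sigma(\tilde A))$ satisfies $\Phi'\circ\tau=\Phi$. Since $\Phi$ is an immersion and the dimensions agree, $\tau$ is a local diffeomorphism, and so is $\sigma$. Therefore the local images of $\Phi$ at $(I,A)$ and of $\Phi'$ at $(Q,A')$ coincide. Conversely, if $A$ and $A'$ are regular and these local images coincide, then $\Phi'^{-1}\circ\Phi$ supplies a family.

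Persistence is thus symmetric in the two networks. It also implies equality of the tangent spaces:
\begin{equation}\label{tangent}
\cS(G)+[\fo,A]=Q\cS(G')Q^T+[\fo,A].
\end{equation}
Since $\Phi'$ is injective near $(Q,A')$, the family contains all nearby solutions. So the persistent solutions form an analytic manifold, on which either $A$ or $A'$ is a local coordinate.

\begin{lemma}\label{generic}
Suppose that $G'=G$ and that a regular matrix exists. For generic $A$, every solution $(A,A',Q)$ is persistent, and there are finitely many of them.
\end{lemma}

The proof is in Appendix \ref{appgeneric}. As $A$ varies, two real solutions could in principle collide and become complex. This cannot happen in unramified networks.

\begin{theorem}\label{cont}
Let $(G,P)$ and $(G',P)$ be unramified, and let $\cC$ be a connected component of the persistent solutions. For every regular $A\in\cS(G)$, minimal or not, $\cC$ contains a solution $(A,A',Q)$.
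\end{theorem}

\begin{IEEEproof}
The real regular matrices form a connected set, since its complement has real codimension at least two. The projection of $\cC$ to this set is open. We show that it is also closed.

Let $(A_n,A_n',Q_n)\in\cC$ with $A_n\to A$ and $A$ regular. As $\cO$ is compact, we may assume that the sequence converges to a solution $(A,A',Q)$. A small neighborhood of $(I,A)$ is embedded by $\Phi$ onto an analytic submanifold $M$, defined near $A$ by analytic equations $F=0$. Take a small connected neighborhood $\mathcal U'$ of $(Q,A')$. For large $n$, persistence shows that $F\circ\Phi'$ vanishes near $(Q_n,A_n')\in\mathcal U'$. Hence it vanishes on $\mathcal U'$. So $\rho=\Phi^{-1}\circ\Phi'$ is analytic on $\mathcal U'$, and $\Phi\circ\rho=\Phi'$.

Extend this identity holomorphically to a complex neighborhood of $(Q,A')$. Wherever $\det d\rho$ vanishes, $d\Phi'$ is not injective, so the matrix component lies in $Z'$. A nonempty zero set of a holomorphic function has codimension at most one, whereas $Z'$ has codimension at least two. Hence $\det d\rho$ does not vanish. It follows that $A'$ is regular and that the local images coincide. The limit is therefore persistent, and it lies in $\cC$.
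\end{IEEEproof}

\subsection{Passing through a non-minimal system}
By \emph{relabeling} $G'$ we mean renaming its hidden vertices and changing the signs of their basis vectors. This multiplies every $Q$ by a fixed signed permutation matrix. A square polynomial matrix is \emph{unimodular} if its determinant is a nonzero constant.

\begin{theorem}\label{transfer}
In the setting of Theorem \ref{cont}, let $v$ be a hidden vertex of $G$ with degree $\delta$. Assume that
\begin{itemize}
\item[(i)] $(G-v,P)$ has a regular matrix;
\item[(ii)] every hidden vertex of $G'$ has degree at least $\delta$;
\item[(iii)] in both graphs, every hidden set with at least two vertices has more than $\delta$ neighbors.
\end{itemize}
After relabeling $G'$, the vertex $v$ also has degree $\delta$ in $G'$, and the following hold. Here $S$ and $S'$ are its neighbor sets in $G$ and $G'$.

(a) The component $\cC$ contains solutions $(A_0\oplus d,\,A_0'\oplus d,\,Q_0\oplus1)$ for all $d$ in an open interval and all $A_0$ in a nonempty open subset of $\cS(G-v)$. The matrices $Q_0$ and $A_0'$ depend only on $A_0$, and $A_0\mapsto A_0'$ is a local diffeomorphism.

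(b) For each of them there are a unimodular matrix $C(z)$ and a polynomial matrix $Y(z)$, whose rows indexed by $P$ vanish, such that
\begin{equation}\label{pencil}
Q_0I_{S'}=I_SC(z)+(z-A_0)Y(z).
\end{equation}

(c) We have $S\cap P=S'\cap P$. For $q$ in this set, the $q$th column of $C$ is the $q$th unit vector and that of $Y$ is zero.

(d) If $Y=0$ for all $A_0$ in a nonempty open set, then $Qe_v=e_v$ throughout $\cC$. In that case $\cC$ consists of persistent solutions for the probe set $P\cup\{v\}$.
\end{theorem}

\begin{IEEEproof}
\subsubsection{Locating the dark vector}
By (iii) and (\ref{kappa}), $\kappa_{G-v}(S)\geq1$. So a generic $A_0$ is regular and has no $S$-zero, and in particular it has no dark vector. Then $A=A_0\oplus d$ is regular by Lemma \ref{extend}(a), and its dark vectors are the multiples of $e_v$. Theorem \ref{cont} gives a solution in $\cC$ over $A$, with a local diffeomorphism $\sigma$.

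The matrices in which $v$ is decoupled form a subspace $\Sigma_v$ of codimension $\delta$. Near $A$, $\sigma$ maps $\Sigma_v$ onto a submanifold of $\cS(G')$ of codimension $\delta$, every point of which has a dark vector. By Lemma \ref{zeros}(b), on a dense open part of this submanifold the support of the dark vector has at most $\delta$ neighbors. By (ii) and (iii), the support is a single vertex $w$ of degree $\delta$.

There are finitely many choices of $w$. So $\sigma$ maps some open part of $\Sigma_v$ onto an open part of one subspace $\Sigma'_w$. There $Qe_w$ is a dark vector of $A$, whence $Qe_w=\pm e_v$. We relabel $G'$ so that $w=v$ and the sign is positive. The solutions then have the block form in (a).

Differentiate (\ref{sta}) with respect to $d$, and put $K=Q^T\dot Q\in\fo$. We obtain $[K,A']=e_ve_v^T-\dot A'\in\cS(G')$. Since $A'$ is regular, $K=0$. Hence $Q_0$ and $A_0'$ do not depend on $d$, which proves (a). Shrinking the open set, we may assume that both $A_0$ and $A_0'$ are generic.

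\subsubsection{Comparing tangent spaces}
Take the off-diagonal part of the $v$th column in (\ref{tangent}). By (\ref{block}),
$$\R^S+(d-A_0)\R^{H\setminus\{v\}}=Q_0\R^{S'}+(d-A_0)\R^{H\setminus\{v\}}$$
for all $d$ in an interval. Since $A_0$ has no $S$-zero, the matrix
$$\mathcal M(z)=\big(I_S,\ (z-A_0)I_{H\setminus\{v\}}\big)$$
has full column rank for every $z\in\C$. By the Smith normal form it has a polynomial left inverse. Applying this inverse to $Q_0I_{S'}$ gives polynomial matrices $C$ and $Y$ that satisfy (\ref{pencil}) on an interval, hence identically.

Exchanging the networks gives $I_S=Q_0I_{S'}C'(z)+(z-A_0)Q_0Y'(z)$. Substituting (\ref{pencil}) and using the injectivity of $\mathcal M(z)$, we find $CC'=I$. This proves (b).

Suppose that a probe $q$ lies in $S'\setminus S$. The $q$th column of the left side of (\ref{pencil}) is $e_q$, so every $z$ is an $(S\cup\{q\})$-zero of $A_0$. But
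$$\kappa_{G-v}(S\cup\{q\})\geq\kappa_{G-v}(S)-1\geq0,$$
so Lemma \ref{zeros}(a) with $z=0$ excludes this for generic $A_0$. By symmetry, $S\cap P=S'\cap P$. The rest of (c) follows from the injectivity of $\mathcal M(z)$.

\subsubsection{Restoring the couplings}
If $Y=0$, then $Q_0\R^{S'}=\R^S$. For every $a\in\R^S$, the matrices
$$\begin{pmatrix}A_0&a\\a^T&d\end{pmatrix},\quad
\begin{pmatrix}A_0'&Q_0^Ta\\a^TQ_0&d\end{pmatrix},\quad Q_0\oplus1$$
then form a solution. For small $a$ these solutions fill an open subset of $\cC$, on which $Qe_v=e_v$. Since $\cC$ is a connected analytic manifold, this identity holds on all of $\cC$. Regularity survives the addition of a probe, so (d) follows.
\end{IEEEproof}

\section{GRIDS WITH AT MOST $D$ PROBES}\label{few}
A \emph{grid} of dimension $D\geq2$ is a box in $\mathbb Z^D$ with $L_i\geq2$ sites in direction $i$, in which sites at distance one are adjacent. It has $|E|=N(D-\sum_i1/L_i)$ edges.

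\begin{theorem}\label{lower}
(a) If $L_i\geq D$ for all $i$ and $|P|<D$, then a generic $A$ shares its data with a continuum of matrices in $\cS(G)$.

(b) Every grid is locally identifiable from the $D$ neighbors of a corner.
\end{theorem}

\begin{IEEEproof}
(a) Let $k=|P|$. A regular matrix can exist only if $\dim\fo=\binom{N-k}{2}$ is at most the number $\binom N2-|E|$ of non-adjacent pairs. This says $|E|\leq kN-k(k+1)/2$, which fails because $|E|\geq(D-1)N$. For generic $A$, the rank of $d\Phi$ is constant near $(I,A)$. The fiber of $\Phi$ through this point therefore has positive dimension. Its points have distinct matrix components, since $Q$ in (\ref{sta}) is unique.

(b) Put the corner at the origin and the grid in the positive orthant. Starting from $P$, add the corner and then the other sites in order of increasing norm. By Lemmas \ref{zeros}(c), \ref{extend}(a) and \ref{generic}, it suffices to join the earlier neighbors of each new site $x$ to $P$ by disjoint paths. For the corner this is trivial.

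Otherwise, for each $i$ with $x_i>0$, walk from $x$ by reducing coordinate $i$ to zero and then the other coordinates in cyclic order. Stop at norm one. If the walks for $i\neq j$ shared a site other than $x$, both coordinates $i$ and $j$ would be reduced there. The first walk would then have annulled the coordinates from $i$ to $j-1$, and the second those from $j$ to $i-1$, cyclically. The site would be the origin, which neither walk visits.
\end{IEEEproof}

\section{GRIDS WITH $D+1$ PROBES}\label{grid}
Let $G$ be the grid $\prod_{i=1}^D\{-a_i,\dots,b_i\}$. We call the last coordinate the \emph{height}, and take the probes
$$P=\{p_0,\dots,p_D\},\qquad p_j=(0,\dots,0,j).$$
We assume that they are at distance at least three from the boundary:
\begin{equation}\label{margin}
a_1,\dots,a_D\geq3,\quad b_1,\dots,b_{D-1}\geq3,\quad b_D\geq D+3.
\end{equation}
The boundary vertices are those of degree less than $2D$, and the corners are those of degree $D$. Our main result is the following.

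\begin{theorem}\label{main}
For every $D\geq2$ and every grid satisfying (\ref{margin}), the network $(G,P)$ is identifiable.
\end{theorem}

\begin{IEEEproof}
\setcounter{subsubsection}{0}
\subsubsection{Properties of the grid}
We use three lemmas, proved in Appendices \ref{appunram}--\ref{appfan}. The first two supply the hypotheses of Theorem \ref{transfer}.

\begin{lemma}\label{unram}
The network $(G,P)$ is unramified, and every hidden set with at least two vertices has more than $D$ neighbors. For every boundary vertex $v$, $(G-v,P)$ has a regular matrix.
\end{lemma}

\begin{lemma}\label{cuts}
Let $D\leq\delta<2D$. A hidden set with at least two vertices, all of degree at least $\delta$, has more than $\delta$ neighbors.
\end{lemma}

Call a neighbor of $v$ \emph{inner} if its norm is $|v|-1$, and \emph{outer} if its norm is $|v|+1$. A boundary vertex has between $1$ and $D$ inner neighbors. It has an outer neighbor unless it is a corner.

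\begin{lemma}\label{fan}
Let $v$ be a boundary vertex with $n$ inner neighbors. Let $\hat G$ be $G$ with $v$ and its outer neighbors deleted. Let $J\subseteq P$ with $p_0\in J$ and $|J|=n$. For generic $\hat A\in\cS(\hat G)$, the $n\times n$ matrix
$$\Gamma_J(z)=\Big(z^{|p-v|}\big((z-\hat A)^{-1}\big)_{ps}\Big)_{p\in J,\ s\text{ inner}}$$
has a finite and invertible limit as $z\to\infty$.
\end{lemma}

\subsubsection{The induction}
Let $G'$ be a second copy of $G$, and let $\cC$ be a component of the persistent solutions. By (\ref{sta}) and Lemma \ref{generic}, it suffices to show that $Q$ is a symmetry throughout $\cC$. When we relabel $G'$, its vertices keep their own lattice positions.

The \emph{type} of a boundary vertex is the pair consisting of its degree and its norm. Order the types by increasing degree, and for equal degrees by decreasing norm. List the boundary vertices of $G$ accordingly. The outer neighbors of a boundary vertex have earlier types. Its inner neighbors have later types or are interior vertices, and none of them is in $P$.

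We maintain a set $R\supseteq P$ with the following properties, after relabeling $G'$:
\begin{itemize}
\item $R\setminus P$ is an initial segment of the list;
\item every $q\in R$ has the same degree and norm in $G'$ as in $G$;
\item $Qe_q=e_q$ on $\cC$ for every $q\in R$.
\end{itemize}
Initially $R=P$. At each stage we regard $R$ as the probe set and replace $\cC$ by the component for $R$ that contains it. Both networks remain unramified.

Let $v$ be the next vertex in the list, and let $\delta$ be its degree. The two graphs have equally many vertices of each type. So in both of them, $R$ contains every boundary vertex of a type earlier than that of $v$, and none of a later type. In particular, all vertices outside $R$ have degree at least $\delta$. By Lemmas \ref{unram} and \ref{cuts}, Theorem \ref{transfer} applies with probe set $R$.

Let $w$ be the lattice position of the vertex of $G'$ that is matched with $v$. Its degree is $\delta$, so $|w|\leq|v|$. Suppose that $v$ is not a corner. Then it has an outer neighbor $q\in R$. By Theorem \ref{transfer}(c), $w$ is adjacent to $q$ in $G'$, so $|w|\geq|q|-1=|v|$. Thus $w$ has the same type as $v$. If $v$ is a corner, then so is $w$. In either case, the neighbors of $v$ in $R$ are exactly its outer neighbors, and the same holds for $w$. So $v$ and $w$ have the same number $n$ of inner neighbors.

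\subsubsection{The polynomial matrix is constant}
In (\ref{pencil}), delete the rows and columns indexed by the outer neighbors. These vertices lie in $R$, so $Q_0$ fixes them and the corresponding rows of $Y$ vanish. Marking the resulting submatrices by hats, we obtain
\begin{equation}\label{reduced}
\hat QI_{\hat S'}=I_{\hat S}\hat C(z)+(z-\hat A)\hat Y(z),\quad \hat A=\hat Q\hat A'\hat Q^T,
\end{equation}
where $\hat S$ and $\hat S'$ are the sets of inner neighbors. By Theorem \ref{transfer}(c), $C$ is block triangular, so $\hat C$ is unimodular.

We claim that $\hat C$ is constant for generic $A_0$ and $A_0'$. This is clear if $n=1$, so let $n\geq2$. Take $J\subseteq P$ as in Lemma \ref{fan}, and multiply the first identity in (\ref{reduced}) by $I_J^T(z-\hat A)^{-1}$. With $\Delta_j=|p_j-w|-|p_j-v|$, we get
\begin{equation}\label{gamma}
\Gamma_J'(z)=\operatorname{diag}(z^{\Delta_j})_{p_j\in J}\ \Gamma_J(z)\,\hat C(z).
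\end{equation}
Take determinants and let $z\to\infty$. Lemma \ref{fan}, applied to both $v$ and $w$, gives
\begin{equation}\label{sum}
\sum_{p_j\in J}\Delta_j=0.
\end{equation}
Here $J\setminus\{p_0\}$ is an arbitrary subset of $\{p_1,\dots,p_D\}$ of size $n-1$, and $1\leq n-1<D$. Exchanging one element for another shows that $\Delta_1=\dots=\Delta_D$.

If $v$ is not a corner, then $\Delta_0=|w|-|v|=0$, and (\ref{sum}) shows that every $\Delta_j$ vanishes. If $v$ and $w$ are corners, their heights lie outside $[0,D]$, so $\Delta_j$ is an affine function of $j$. It is constant because $\Delta_1=\Delta_2$, and it vanishes by (\ref{sum}). In particular, $|w|=|v|$ in this case too.

Now (\ref{gamma}) shows that $\hat C=\Gamma_J^{-1}\Gamma_J'$ is bounded at infinity. Being polynomial, it is constant, as claimed. By (\ref{reduced}), $(z-\hat A)\hat Y(z)$ is constant, which forces $\hat Y=0$. Together with Theorem \ref{transfer}(c), this gives $Y=0$. By Theorem \ref{transfer}(d), we may add $v$ to $R$.

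\subsubsection{The interior}
When the list is exhausted, $R$ contains the boundaries of both graphs, and all other vertices have degree $2D$. We finish with the infection argument of \cite{bm}. Fix a solution in $\cC$ for which all edge weights of $A$ and $A'$ are nonzero. Such solutions are dense in $\cC$.

Take a vertex $s\notin R$ of $G$ with least first coordinate, and let $q\in R$ be its predecessor in that direction. Then $s$ is the only neighbor of $q$ outside $R$. The matrices $A$ and $A'$ agree on $R\times R$, and $q$ has the same degree in both graphs. So $q$ also has exactly one neighbor $s'$ outside $R$ in $G'$. From $Ae_q=QA'e_q$ we get
$$A_{sq}e_s=A'_{s'q}Qe_{s'},$$
and hence $Qe_{s'}=\pm e_s$. Relabel, add $s$ to $R$, and repeat.

Undoing the relabelings, we see that $Q$ is a signed permutation matrix. Its permutation is an automorphism, because all edge weights are nonzero. There are finitely many symmetries, so by continuity $Q$ is a symmetry throughout $\cC$.
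\end{IEEEproof}

\begin{remark}
By Remark \ref{onecolumn}, it is enough to excite $p_0$ and record $D+1$ time traces. For example, a generic planar grid satisfying (\ref{margin}) with $a_1\neq b_1$ has all its on-site energies and coupling magnitudes determined by three traces.
\end{remark}

\section{CONCLUSION}\label{concl}
For generic real quadratic Hamiltonians on large known grids, the number of probes needed for identifiability is set by the dimension of the lattice and does not grow with its size. Fewer than $D$ probes leave a continuum of solutions, $D$ suitably placed probes leave finitely many, and $D+1$ leave only signs and symmetries. Non-minimal systems, usually an obstacle for STA, are the place where the competing solutions are ruled out.

We have not decided whether $D$ probes can already give global identifiability, and our proof for $D+1$ probes uses their collinear placement. Theorem \ref{main} is a uniqueness statement for exact data. It gives neither an efficient reconstruction algorithm nor a bound on the sensitivity to noise. These questions, and the extension to complex couplings, remain for future work.

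\appendices

\section{PROOF OF LEMMA \ref{zeros}}\label{appzeros}
\begin{IEEEproof}
(a) The set is defined by a rank condition, so it is algebraic. Fix $y$ with hidden support $U$. Consider the affine equations $((z-A)y)_i=0$ in $A$, for $i\in(U\cup\partial U)\setminus S$. The equation for $i\in U$ is the only one containing $A_{ii}$. The equation for $i\in\partial U$ contains some $A_{iu}$ with $u\in U$, which occurs in no other equation indexed by $\partial U$. So the equations are independent.

Up to scale, $y$ has $|U|-1$ parameters. The matrices arising from $U$ therefore have codimension at least
$$|U\setminus S|+|\partial U\setminus S|-|U|+1\geq\kappa_G(S)+1.$$
Letting $z$ vary lowers the codimension by at most one.

(b) Use the same count over $\R$ with $S=\emptyset$, and let $z$ vary.

(c) A path starting in $U\cap S$ must leave $U$. Its first vertex outside $U$ lies in $\partial U$. That vertex is not in $S$, since every vertex of $S$ starts its own path. Different paths give different vertices.
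\end{IEEEproof}

\section{PROOF OF LEMMA \ref{extend}}\label{appextend}
\begin{IEEEproof}
We prove (b). Put $S=\partial W$, and suppose that $(G,P)$ is not unramified. Since $Z$ is a cone, it contains the zero set of a nonconstant homogeneous polynomial. The same is then true of the intersection of $Z$ with any nonzero linear subspace, within that subspace.

If $W=\{v\}$, take the subspace of matrices $A_0\oplus d$. By part (a) and Lemma \ref{zeros}(a), $Z$ has codimension at least two in it. This is a contradiction.

Now let $W=\{v_1,v_2\}$ be a domino, with $v_i$ attached to $s_i$. Take the subspace $A_{v_1v_2}=0$. Its coordinates are $A_0\in\cS_\C(G-W)$, $d_i=A_{v_iv_i}$ and $\alpha_i=A_{v_is_i}$. Let $f$ be a nonconstant homogeneous polynomial on this subspace whose zeros lie in $Z$. Let $f_0$ be its part of lowest degree $r$ in $\alpha=(\alpha_1,\alpha_2)$.

The polynomial $f_0$ is nonconstant. So it has a zero $(A_0,d,\alpha)$ at which $\alpha\neq0$, $A_0$ is regular, and neither $d_i$ is an $S$-zero of $A_0$. Indeed, each of these conditions fails only in codimension at least two. As $\epsilon\to0$, the polynomials $\epsilon^{-r}f(A_0,d,\epsilon\alpha)$ converge to $f_0$. Apply Hurwitz's theorem on a line through the chosen zero on which $f_0$ is not identically zero. This gives points $(A_0^\epsilon,d^\epsilon,\alpha^\epsilon)\to(A_0,d,\alpha)$ such that $(A_0^\epsilon,d^\epsilon,\epsilon\alpha^\epsilon)\in Z$ for small $\epsilon\neq0$.

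For each such matrix $A$, choose $K\neq0$ with $[K,A]\in\cS_\C(G)$. Let $K_0$ be the block of $K$ outside $W$. Let $y_i$ be the part of its $v_i$th column outside $W$, and put $\eta=\epsilon K_{v_1v_2}$. Normalize $(K_0,y_1,y_2,\eta)$ to unit length and pass to a convergent subsequence. In the limit, the conditions on $[K,A]$ give
\begin{align*}
[K_0,A_0]&\in\cS_\C(G-W),\\
(d_1-A_0)y_1+\eta\alpha_2e_{s_2}&\in\C e_{s_1},\\
(d_2-A_0)y_2-\eta\alpha_1e_{s_1}&\in\C e_{s_2}.
\end{align*}
Regularity gives $K_0=0$, and the absence of $S$-zeros gives $y_1=y_2=0$. Since $s_1\neq s_2$, we get $\eta\alpha=0$, so $\eta=0$. This contradicts the normalization.
\end{IEEEproof}

\section{PROOF OF LEMMA \ref{generic}}\label{appgeneric}
\begin{IEEEproof}
The image $X$ of $\Phi$ is semialgebraic of dimension $\nu=\dim\cO+m$. Let $X_0$ consist of the images of the pairs $(Q,A)$ with $A\in Z$, together with the points near which $X$ is not an analytic submanifold of dimension $\nu$. This set is invariant under conjugation by $\cO$. It lies in a semialgebraic set $X_1$ of dimension less than $\nu$.

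Let $\mathcal A$ be the set of regular $A$ whose whole $\cO$-orbit lies in $X_1$. It is semialgebraic, and $\Phi$ is an immersion at every point of $\cO\times\mathcal A$. Hence $\dim\mathcal A<m$, and a generic $A\in\cS(G)$ is not in $X_0$.

For such an $A$, every solution has regular $A$ and $A'$, and both local images coincide with $X$ near $A$. So every solution is persistent. The solutions over $A$ are isolated and form a compact set, so they are finite in number.
\end{IEEEproof}

\section{PROOF OF LEMMA \ref{unram}}\label{appunram}
\begin{IEEEproof}
The \emph{dimension} of a box $B\supseteq P$ is the number $j$ of directions in which it has more than one site. Call $B$ \emph{good} if $(B,P)$ is unramified and every hidden set with at least two vertices has more than $j$ neighbors in $B$.

We show that $G$ is good, and that so is $G$ with any one facet removed. In each of these boxes the probes are at distance at least two from the boundary. After a reflection we may assume $b_1\geq3$.

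\emph{Step 1: a strip.} Let $B$ consist of the sites with first coordinate $0\leq x\leq b_1$, height $0\leq h\leq D$, and all other coordinates zero. We write them as $(x,h)$ and call the sets of constant height rows.

Let $U$ be hidden with $|U|\geq2$. Every row contains a probe, so every row meeting $U\cup\partial U$ meets $\partial U$. This gives three neighbors unless $U$ lies in the top or the bottom row. In that case $U$ has at least two neighbors in the next row and one in its own.

Suppose that all weights along the rows are nonzero and that $[K,A]\in\cS_\C(B)$. Assume inductively that $Ke_q=0$ for all $q$ with first coordinate at most $x$. For $q=(x,h)$ and $s=(x+1,h)$, we have $[K,A]e_q=A_{sq}Ke_s$. This vector must be supported on $\{q\}\cup\partial q$, where $Ke_s$ vanishes by antisymmetry. Hence $Ke_s=0$, and by induction $K=0$.

Thus $Z$ lies in the union of the hyperplanes $A_e=0$, where $e$ is an edge along a row. It remains to find a regular matrix in each of these hyperplanes. Reflecting the heights if necessary, we assume that $e$ is not in row $0$. Add the sites in order of increasing $x$, and for equal $x$ by increasing $h$. We use Lemma \ref{extend}(a), with Lemma \ref{zeros} applied to the current graph without $e$. It then suffices to join the earlier neighbors of $(x,h)$ to $P$ by disjoint paths through earlier sites that avoid $e$.

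For $h=0$, use row $0$. For $h\geq1$, send $(x-1,h)$ along row $h$ and $(x,h-1)$ along row $h-1$. If $e$ is on the second path, then $h\geq2$, and that path first steps down one row. If $e$ is on the first path and $h<D$, that path first steps up one row. If $e$ is on the first path and $h=D$, both paths first step down one row. So the strip is good.

\emph{Step 2: the order of growth.} We enlarge the box one layer at a time. We first extend it fully in height, then in direction $1$, and then in directions $2,\dots,D-1$ in turn. Let $B$ be good of dimension $j\geq2$, and let $j^*$ be the dimension after the next layer is added. Either the layer is a copy of a facet of $B$ and $j^*=j$, or it is a copy of $B$ and $j^*=j+1$. Each vertex $u$ of the layer has exactly one neighbor $\pi(u)$ in $B$.

If $j^*=j$, order the layer by distance from a first vertex. Choose the first two vertices so that their images under $\pi$ have degree at least three in $B$. This is automatic for $j\geq3$. It is possible for $j=2$ because the facet has at least four sites. If $j^*=j+1$, order the layer by distance from $\pi^{-1}(P)$, breaking ties by increasing height.

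In both cases every initial segment $\Lambda$ is connected, and each vertex has at most $j^*-1$ earlier neighbors in the layer.

The first two vertices form a domino $W$. Let $U\supsetneq W$ be hidden in $B\cup W$. We have $|\partial U|\geq3$ if $|U\cap B|\geq2$, and also if $U\cap B$ is one vertex of degree at least three in $B$. Otherwise $U\cap B$ is a vertex $b\notin\pi(W)$ of degree two. Its two neighbors are not adjacent, while the two vertices of $\pi(W)$ are, so again $|\partial U|\geq3$. By (\ref{kappa}) and Lemma \ref{extend}(b), $B\cup W$ is unramified.

\emph{Step 3: a counting claim.} Let $\Lambda$ be an initial segment with at least three vertices. For $X\subseteq\Lambda$, let $\bar X$ be the union of $X$ and its neighbors in $\Lambda$. Let $u\in\Lambda$ and $\delta\leq j^*$. Suppose that $|\bar X|\geq\delta$ for $X=\{u\}$, and that $|\bar X|>\delta$ for all $X\supsetneq\{u\}$. We claim that every hidden set $U\supsetneq\{u\}$ in $B\cup\Lambda$ has more than $\delta$ neighbors.

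Put $X=U\cap\Lambda$. If $U\cap B=\emptyset$, then $\partial U$ contains $\bar X\setminus X$ and $\pi(X)$. So $|\partial U|\geq|\bar X|>\delta$.

If $U\cap B=\{b\}$, let $B_b$ consist of $b$ and its neighbors in $B$. Then
$$|\partial U|\geq|\bar X|-1+|B_b\setminus\pi(X)|.$$
Since $|B_b|\geq3$, the right side exceeds $\delta$ when $X=\{u\}$. For larger $X$ it exceeds $\delta$ unless $B_b\subseteq\pi(X)$. This inclusion can occur only if $j^*=j+1$, because $B_b$ does not lie in a facet of $B$.

In that case, each of the $j$ directions contributes two vertices to $\bar X$ besides $\pi^{-1}(b)$. If $b$ has two neighbors in that direction, take their copies. Otherwise take the copies of the sites one and two steps inward from $b$. Both are closer to $P$ than $b$ is, since $B$ is fully extended in that direction, so both copies belong to $\Lambda$. Hence $|\bar X|\geq2j+1\geq\delta+2$, which suffices.

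If $|U\cap B|\geq2$, then $U$ has at least $j+1$ neighbors in $B$. This suffices if $j^*=j$. If $j^*=j+1$ and $X\neq\Lambda$, there is one more neighbor in $\Lambda$. If $j^*=j+1$ and $X=\Lambda$, then $\partial U$ contains $P\cap\pi(\Lambda)$, which has $\min(|\Lambda|,D+1)>\delta$ elements. This proves the claim.

\emph{Step 4: completing the layer.} Suppose that $\Lambda-u$ is connected. Every $t\in\Lambda-u$ has a neighbor $t'$ in $\Lambda-u$. The grid has no triangles, so $t$ and $t'$ are not both adjacent to $u$. Hence $\bar X$ is strictly larger for every $X\supsetneq\{u\}$ than for $X=\{u\}$.

The claim therefore applies to the last vertex $u$ of $\Lambda$, with $\delta$ equal to its degree in $B\cup\Lambda$. By (\ref{kappa}) and Lemma \ref{extend}(b), adding $u$ keeps the network unramified.

For the full layer, the claim applies to every $u$ with $\delta=j^*$. Indeed, $|\bar X|>j^*$ already for $X=\{u\}$ unless $u$ is a corner of the layer, and for a corner $\Lambda-u$ is connected. This covers the hidden sets that meet the layer. A hidden set in $B$ with at least two vertices has $j+1$ neighbors in $B$, and it has more in the layer if $j^*=j+1$. So the enlarged box is good.

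\emph{Step 5: deleting a boundary vertex.} Let $F$ be a facet containing $v$. The box $B=G-F$ is good, so it has a regular matrix. Add the vertices of $F\setminus\{v\}$ in lexicographic order. A new vertex $u$ has degree $\delta\leq D$ in the current graph. Let $U\ni u$ be hidden. If $U$ meets $B$, it has at least $D$ neighbors in $B$. Otherwise $|\partial U|\geq|\bar U|\geq\delta$, as in Step 3. By (\ref{kappa}) and Lemma \ref{extend}(a), a regular matrix exists at every stage.
\end{IEEEproof}

\section{PROOF OF LEMMA \ref{cuts}}\label{appcuts}
\begin{IEEEproof}
The case $\delta=D$ is part of Lemma \ref{unram}. Let $\delta>D$, and let $U$ be any nonempty set of vertices of degree at least $\delta$. Choose $u\in U$ of least degree $D+j$, so that $j\geq1$. Then $u$ lies in the relative interior of a $j$-dimensional face $F$, and $U$ avoids the relative boundary of $F$. Each of the $2j$ axis-parallel rays from $u$ in $F$ therefore meets $\partial U$.

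For each of the $D-j$ directions $i$ normal to $F$, let $F_i$ consist of the sites obtained from $F$ by changing coordinate $i$. These sets are disjoint from each other and from $F$. Each is a box of dimension $j+1\geq2$, hence 2-connected. Each contains at least two corners of $G$, which are not in $U$. So if $F_i$ meets $U$, it contains at least two vertices of $\partial U$. If it does not, it contains at least $|U\cap F|$ of them. Altogether,
$$|\partial U|\geq2j+(D-j)=D+j\geq\delta.$$

Suppose that $|\partial U|\leq\delta$. Then $D+j=\delta$, so $j<D$, and each $F_i$ contains exactly one vertex of $\partial U$. Hence no $F_i$ meets $U$, and $U\cap F=\{u\}$. It follows that $u$ has no neighbor in $U$ and that $\partial U=\partial u$.

If $|U|\geq2$, then $\partial(U\setminus\{u\})\subseteq\partial u$. The same argument applied to $U\setminus\{u\}$ gives $u'\neq u$ with $\partial u'=\partial u$. But two sites of a grid have at most two common neighbors, whereas $\delta\geq3$. This is a contradiction.
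\end{IEEEproof}

\section{PROOF OF LEMMA \ref{fan}}\label{appfan}
\begin{IEEEproof}
Every path from $p$ to a neighbor $s$ of $v$ has length at least $|p-v|-1$. Expanding the resolvent shows that
$$\lim_{z\to\infty}\Gamma_J(z)_{ps}=\big(\hat A^{\,|p-v|-1}\big)_{ps}.$$
It suffices to join $J$ to the inner neighbors by disjoint paths such that the path from $p$ has length exactly $|p-v|-1$. Such paths lie in $\hat G$, since only their last vertices are within distance one of $v$. Give their edges weight one and set all other entries of $\hat A$ to zero. The limit is then a permutation matrix, so its determinant is a nonzero polynomial in $\hat A$.

Write $v=(x,h)$ with $x\in\mathbb Z^{D-1}$. The inner neighbors are the adjacent sites $(x',h)$ with $|x'|=|x|-1$, together with $(x,h-\operatorname{sgn}h)$ if $h\neq0$. Assign to the latter the probe $p_{j_0}$, where $j_0=0$ if $h>0$, and $p_{j_0}$ is the highest probe in $J$ if $h<0$. Assign the other probes of $J$ to the other inner neighbors arbitrarily.

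From $p_j$, follow a shortest path at height $j$ to the vertical line through its target, and then move vertically to the target. This path has the required length.

The horizontal parts have different heights, and the vertical parts lie on different lines. A horizontal part ending over $x'$ meets no other target line, because its earlier sites have horizontal norm less than $|x|-1$. The horizontal part ending over $x$ has height $j_0$. All other vertical parts lie strictly above this height if $h>0$, and strictly below it if $h<0$. So the paths are disjoint.
\end{IEEEproof}

\begin{thebibliography}{20}

\bibitem{bmn}
D. Burgarth, K. Maruyama, and F. Nori, ``Coupling strength estimation for spin chains despite restricted access,'' \emph{Phys. Rev. A}, vol. 79, 2009, Art. no. 020305.

\bibitem{franco}
C. Di Franco, M. Paternostro, and M. S. Kim, ``Hamiltonian tomography in an access-limited setting without state initialization,'' \emph{Phys. Rev. Lett.}, vol. 102, 2009, Art. no. 187203.

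\bibitem{zhang}
J. Zhang and M. Sarovar, ``Quantum Hamiltonian identification from measurement time traces,'' \emph{Phys. Rev. Lett.}, vol. 113, 2014, Art. no. 080401.

\bibitem{sone}
A. Sone and P. Cappellaro, ``Hamiltonian identifiability assisted by a single-probe measurement,'' \emph{Phys. Rev. A}, vol. 95, 2017, Art. no. 022335.

\bibitem{wang}
Y. Wang, D. Dong, A. Sone, I. R. Petersen, H. Yonezawa, and P. Cappellaro, ``Quantum Hamiltonian identifiability via a similarity transformation approach and beyond,'' arXiv preprint, Sep. 2018; \emph{IEEE Trans. Autom. Control}, vol. 65, 2020. Section numbers refer to the preprint.

\bibitem{bm}
D. Burgarth and K. Maruyama, ``Indirect Hamiltonian identification through a small gateway,'' \emph{New J. Phys.}, vol. 11, 2009, Art. no. 103019.

\bibitem{guta}
M. Gu\c{t}\u{a} and N. Yamamoto, ``System identification for passive linear quantum systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, pp. 921--936, 2016.

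\bibitem{waarde}
H. J. van Waarde, P. Tesi, and M. K. Camlibel, ``Identifiability of undirected dynamical networks: A graph-theoretic approach,'' arXiv:1803.05247, 2018.

\bibitem{moradifam}
A. Moradifam and O. P. Waite, ``Inverse wave problems on graphs,'' arXiv:2610.21821, 2026.

\bibitem{aim}
AIM Minimum Rank--Special Graphs Work Group, ``Zero forcing sets and the minimum rank of graphs,'' \emph{Linear Algebra Appl.}, vol. 428, pp. 1628--1648, 2008.

\bibitem{blasten}
E. Bl{\aa}sten, H. Isozaki, M. Lassas, and J. Lu, ``Gelfand's inverse problem for the graph Laplacian,'' \emph{J. Spectr. Theory}, vol. 13, pp. 1--45, 2023.

\bibitem{liu}
S. Liu, Z. Xu, A. V. Gorshkov, X. Wu, Y.-X. Wang, and Z.-Y. Wei, ``Learning many-body Hamiltonians using a local probe,'' arXiv:2610.02157, 2026.

\bibitem{chen}
S. Chen, J. Cotler, and H.-Y. Huang, ``Quantum probe tomography,'' arXiv:2510.08499, 2025.

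\bibitem{hendrickx}
J. M. Hendrickx, M. Gevers, and A. S. Bazanella, ``Identifiability of dynamical networks with partial node measurements,'' arXiv:1803.05885, 2018.

\bibitem{hansson}
A. Hansson, ``Generic local identifiability does not imply generic global identifiability in linear dynamic networks,'' arXiv:2610.18228, 2026.

\bibitem{connelly}
R. Connelly, ``Generic global rigidity,'' \emph{Discrete Comput. Geom.}, vol. 33, pp. 549--563, 2005.

\bibitem{ght}
S. J. Gortler, A. D. Healy, and D. P. Thurston, ``Characterizing generic global rigidity,'' \emph{Amer. J. Math.}, vol. 132, pp. 897--939, 2010.

\bibitem{tanigawa}
S. Tanigawa, ``Sufficient conditions for the global rigidity of graphs,'' \emph{J. Combin. Theory Ser. B}, vol. 113, pp. 123--140, 2015.

\bibitem{woude}
J. W. van der Woude, ``On the structure at infinity of a structured system,'' \emph{Linear Algebra Appl.}, vol. 148, pp. 145--169, 1991.

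\bibitem{bcr}
J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Berlin, Germany: Springer, 1998.

\end{thebibliography}
\end{document}
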